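\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\vep}{\varepsilon}
\newcommand{\noi}{\noindent}

\begin{document}

\title{A short proof of the partial sums limit theorem \\ for aggregated AR(1) processes with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed infinitely divisible moving average obtained by aggregating random-coefficient AR(1) processes. The noise is centered with finite variance, the coefficient satisfies $\E(1-|a|)^{-1}<\infty$, and its density behaves as $c(1-x)^\beta$, $\beta>0$, at the unit root. Philippe, Puplinskait\.e and Surgailis (2014) found four limits of the partial sums, under four sets of conditions on $\beta$ and the L\'evy triplet. We give a short self-contained proof of their theorem, with two constants corrected. The three limits with $\beta<1$ come from one computation, in which a single elementary inequality provides both domination and, for the two continuous limits, tightness. For $\beta>1$ we obtain functional convergence to Brownian motion without the earlier requirements of $\beta>2$ and a finite fourth moment.
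\end{abstract}

\section{Introduction}

This paper concerns the sum of $N$ independent copies $X^{(N)}_i$, $1\le i\le N$, of the stationary solution of
\begin{equation}\label{AR}
X^{(N)}(t)=aX^{(N)}(t-1)+\vep^{(N)}(t),\qquad t\in\Z .
\end{equation}
The coefficient $a\in(-1,1)$ has law $\Phi$ and is independent of the i.i.d.\ innovations $\vep^{(N)}(t)$. We assume throughout that
\begin{equation}\label{moment}
\E(1-|a|)^{-1}<\infty .
\end{equation}
Suppose that $\sum_{t=1}^N\vep^{(N)}(t)$ converges in law to an infinitely divisible (ID) variable $W$, and write $\E\e^{\ii yW}=\e^{V(y)}$. Under the tail condition of Sec.~2, $\sum_iX^{(N)}_i(t)$ converges as $N\to\infty$ to the aggregated process
\begin{equation}\label{mix}
\X(t):=\sum_{s\le t}\int_{(-1,1)}x^{t-s}M_s(\dd x),\qquad t\in\Z ,
\end{equation}
where the $M_s$ are i.i.d.\ independently scattered random measures with $\E\e^{\ii yM_s(A)}=\e^{\Phi(A)V(y)}$. The Gaussian case goes back to Robinson (1978) and Granger (1980), the stable case to Puplinskait\.e and Surgailis (2010), and the general case to Philippe et al.\ (2014).

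The main theorem of Philippe et al.\ (2014, Thm.~3.1) describes the partial sums $S_k:=\sum_{t=1}^k\X(t)$ when $\E W=0$, $\E W^2<\infty$ and $\Phi$ has a density $\phi(x)\sim c(1-x)^\beta$ as $x\to1$. The limit of the normalized process $S_{[n\tau]}$ is
\begin{description}
\itemsep0pt
\item[{\rm (i)}] a fractional Brownian motion, if $0<\beta<1$ and $W$ has a Gaussian part;
\item[{\rm (ii)}] an $\alpha$-stable process with dependent increments, if $0<\beta<1$, there is no Gaussian part, and the L\'evy measure follows a power law of index $\alpha\in(1+\beta,2)$ at the origin;
\item[{\rm (iii)}] a $(1+\beta)$-stable L\'evy process, if $0<\beta<1$, there is no Gaussian part, and the L\'evy measure is nonzero with a finite moment of some order $\alpha\in(0,1+\beta)$;
\item[{\rm (iv)}] a Brownian motion, if $\beta>1$.
\end{description}

The original proof has a separate computation for each case, and each computation treats the noise before and after time $0$ separately. In addition, (i) is reduced to the known Gaussian case, (ii) uses a convergence criterion for L\'evy triplets and Hunt's interpolation theorem, (iii) requires a further partition of the domain of integration, and (iv) uses fourth cumulants. Grahovac et al.\ (2019) extended that proof to superpositions of Ornstein--Uhlenbeck type processes. Grahovac and Miki\'c (2026) treat much more general continuous-time mixed moving averages with nonnegative kernels. They separate the Gaussian part, the small jumps and the large jumps, and consider finite-dimensional distributions only.

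Our proof, in Sec.~3, also starts from characteristic functions. It rests on the following observation. The kernel of $S_n$ is a sum of $n$ shifts of one geometric sequence, so its $\ell^1$ and $\ell^\infty$ norms can be bounded at sight, and these two norms bound the $\ell^p$ norm. The resulting inequality (\ref{key}) covers the whole time axis and all $x\in(-1,1)$. It disposes of the coefficients away from the unit root, dominates the remaining integral, and gives tightness. Cases (i)--(iii) then become one passage to the limit, with no decomposition of the L\'evy triplet and none of the additional steps listed above. Case (iv) follows from Donsker's theorem and Doob's inequality, in functional form for every $\beta>1$.

Several ingredients have precedents. The changes of variables are essentially those of Philippe et al.\ (2014). Separate bounds for the two halves of the sum in (\ref{key}), for $x\ge0$, appear in Pilipauskait\.e et al.\ (2020, (4.2)). Grahovac and Miki\'c (2026, Sec.~3.1) bound a $p$th power by height and total mass for the kernel of the process itself. Deriving tightness from a bound on the characteristic function is a known device; see, e.g., Talarczyk and Treszczotko (2020). In (iv) we combine the coboundary decomposition of Gordin (1969), see also Phillips and Solo (1992), with the summation over lags of Hannan (1979).

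For completeness, Sec.~2 gives a brief proof of the convergence to (\ref{mix}). Sec.~3 does not depend on it. We do not discuss the disaggregation problem.

We write $\to_{\rm fdd}$ for convergence of finite-dimensional distributions and $\to_{D[0,1]}$ for weak convergence in the Skorohod $J_1$-topology. Also, $u_+:=\max(u,0)$, $u\wedge v:=\min(u,v)$, $0^0:=1$, and $C$ denotes finite constants, not always the same.

\section{Existence of the aggregated process}

The following condition and theorem are from Philippe et al.\ (2014, Sec.~2). In the proof, a telescoping sum replaces their expansion of logarithms.

\begin{defn}
Condition $T(2)$ means that $\E\vep^{(N)}=0$ and $N\E(\vep^{(N)})^2\le C$ for all $N$. For $0<\gamma<2$, condition $T(\gamma)$ means that $N\Prob(|\vep^{(N)}|>r)\le Cr^{-\gamma}$ for all $N$ and $r>0$, with $\vep^{(N)}$ symmetric if $\gamma=1$ and centered if $\gamma>1$.
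\end{defn}

\begin{thm}\label{exist}
Assume (\ref{moment}), $T(\gamma)$ for some $0<\gamma\le2$, and that $\sum_{t=1}^N\vep^{(N)}(t)$ converges in law to $W$. Then $\sum_{i=1}^NX^{(N)}_i(t)\to_{\rm fdd}\X(t)$. The limit is stationary and ergodic, with ID finite-dimensional distributions.
\end{thm}

\noi{\it Proof.} Let $\varphi_N$ be the characteristic function of $\vep^{(N)}$ and $D_N:=N(\varphi_N-1)$. The hypothesis $\varphi_N^N\to\e^V$ is equivalent to $D_N\to V$ pointwise (Feller, 1971, Sec.~XVII.1). We claim that $|D_N(y)|\le C|y|^\gamma$. For $\gamma=2$ this is Taylor's formula. Otherwise let $\chi(r)$ be $r\wedge1$, $r^2\wedge1$ or $r^2\wedge r$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Using symmetry in the second case and centering in the third,
$$
|D_N(y)|\le2N\E\chi(|y\vep^{(N)}|)\le C|y|^\gamma\int_0^\infty r^{-\gamma}\chi'(r)\,\dd r\le C|y|^\gamma .
$$
The same bound follows for $V$. Note that $\sum_{j\ge0}|a|^{j\gamma}\le C/(1-|a|)$. Hence the series (\ref{mix}) and, given $a$, the series $X^{(N)}(t)=\sum_{s\le t}a^{t-s}\vep^{(N)}(s)$ are Cauchy in probability, and so converge.

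Fix $\theta_1,\dots,\theta_d\in\R$ and put $b_s:=\sum_{t=1}^d\theta_ta^{t-s}\1(s\le t)$, so that $\E\sum_s|b_s|^\gamma<\infty$. We have $\E\exp\{\ii\sum_{i,t}\theta_tX^{(N)}_i(t)\}=(1+\Theta_N/N)^N$, where
$$
\Theta_N=N\,\E\Big[\prod_{s\le d}\varphi_N(b_s)-1\Big]=\E\sum_{s\le d}D_N(b_s)\prod_{s<r\le d}\varphi_N(b_r).
$$
Each product on the right has finitely many factors, has modulus at most $1$, and tends to $1$. By dominated convergence $\Theta_N\to\E\sum_sV(b_s)=\log\E\exp\{\ii\sum_t\theta_t\X(t)\}$, as required. The process $\X$ is stationary and ergodic because $\X(t)$ is a fixed measurable function of the $t$th shift of an i.i.d.\ sequence. Its finite-dimensional laws are limits of convolutions of ID laws, hence ID. \hfill$\Box$

\section{Limits of the partial sums}

From now on $W$ is centered with finite variance $\sigma_W^2$, that is,
\begin{equation}\label{V}
V(y)=-\frac{\sigma^2y^2}2+\int_\R(\e^{\ii yv}-1-\ii yv)\,\pi(\dd v),\qquad \sigma_W^2=\sigma^2+\int_\R v^2\pi(\dd v)<\infty .
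\end{equation}
For $r>0$ put $\Pi^+(r):=\pi((r,\infty))$ and $\Pi^-(r):=\pi((-\infty,-r])$. We assume that for some $0<\epsilon<1$ and $\beta>0$,
\begin{equation}\label{bcond}
\Phi(\dd x)=\psi(x)(1-x)^\beta\,\dd x\quad\text{on }(1-\epsilon,1),
\end{equation}
where $\psi$ is bounded and $\psi(x)\to\psi(1)>0$ as $x\to1$. Elsewhere $\Phi$ is subject only to (\ref{moment}).

Recall the basic properties of the integral $M(g):=\sum_{s\in\Z}\int g(s,x)M_s(\dd x)$ (Rajput and Rosi\'nski, 1989). It is defined whenever $\sum_s\E g(s,a)^2<\infty$, is linear in $g$, has mean zero, and satisfies
\begin{equation}\label{Mg}
\E M(g)^2=\sigma_W^2\sum_s\E g(s,a)^2,\qquad \E\e^{\ii M(g)}=\exp\Big\{\sum_s\E V(g(s,a))\Big\}.
\end{equation}

To describe the limits we use, for $1<\gamma<2$, the exponent of the centered $\gamma$-stable law with positive jumps (Sato, 1999, Lemma 14.11):
\begin{equation}\label{U}
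U_\gamma(y):=\gamma\int_0^\infty\frac{\e^{\ii yr}-1-\ii yr}{r^{1+\gamma}}\,\dd r=\ii y\int_0^\infty\frac{\e^{\ii yr}-1}{r^\gamma}\,\dd r=-\Gamma(1-\gamma)(-\ii y)^\gamma .
\end{equation}
Given $1+\beta<\alpha\le2$ and $c^\pm\ge0$, set
\begin{equation}\label{Vstar}
V_*(y):=c^+U_\alpha(y)+c^-U_\alpha(-y)\quad(\alpha<2),\qquad V_*(y):=-\sigma^2y^2/2\quad(\alpha=2).
\end{equation}
This is $-|y|^\alpha\omega(y;\alpha,c^+,c^-)$ in the notation of Philippe et al.\ (2014). Let $Z$ be the $\alpha$-stable random measure on $(0,\infty)\times\R$ with $\log\E\e^{\ii yZ(A)}=V_*(y)\psi(1)\int_Aw^{\beta-\alpha}\dd w\,\dd u$. Following Puplinskait\.e and Surgailis (2010), define
\begin{equation}\label{Lambda}
\Lambda_{\alpha,\beta}(\tau):=\int\big(f(w,\tau-u)-f(w,-u)\big)Z(\dd w,\dd u),\qquad f(w,t):=(1-\e^{-wt})\1(t>0).
\end{equation}
We also put $f(\infty,t):=\1(t>0)$.

\begin{thm}\label{sums}
Let $\X$ be the process (\ref{mix}) and $S_k=\sum_{t=1}^k\X(t)$. Assume (\ref{moment}), (\ref{V}) and (\ref{bcond}).

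\smallskip
\noi (i) If $\beta<1$ and $\sigma>0$, then, with $H=1-\beta/2$,
$$
n^{-H}S_{[n\tau]}\ \to_{D[0,1]}\ B_H(\tau),
$$
a fractional Brownian motion with $\E B_H^2(\tau)=\sigma^2\psi(1)\Gamma(\beta-2)\tau^{2H}$.

\smallskip
\noi (ii) If $\beta<1$, $\sigma=0$ and $r^\alpha\Pi^\pm(r)\to c^\pm$ as $r\to0$, where $1+\beta<\alpha<2$ and $0<c^++c^-<\infty$, then, with $H=1-\beta/\alpha$,
$$
n^{-H}S_{[n\tau]}\ \to_{D[0,1]}\ \Lambda_{\alpha,\beta}(\tau).
$$

\noi (iii) If $\beta<1$, $\sigma=0$, $\pi\ne0$ and $\int|v|^\alpha\pi(\dd v)<\infty$ for some $0<\alpha<1+\beta$, then, with $H=1/(1+\beta)$,
$$
n^{-H}S_{[n\tau]}\ \to_{\rm fdd}\ L_{1+\beta}(\tau),
$$
the $(1+\beta)$-stable L\'evy process with $\E\e^{\ii yL_{1+\beta}(\tau)}=\e^{\tau\Psi(y)}$, where
\begin{equation}\label{Psi}
\Psi(y):=\psi(1)\big(\pi^+_\beta U_{1+\beta}(y)+\pi^-_\beta U_{1+\beta}(-y)\big),\qquad \pi^\pm_\beta:=\frac1{1+\beta}\int_{\pm v>0}|v|^{1+\beta}\pi(\dd v).
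\end{equation}

\noi (iv) If $\beta>1$, then, with $B$ a standard Brownian motion,
$$
n^{-1/2}S_{[n\tau]}\ \to_{D[0,1]}\ \sigma_\Phi B(\tau),\qquad \sigma_\Phi^2:=\sigma_W^2\,\E(1-a)^{-2}.
$$
\end{thm}

\begin{rem}{\rm
The statement differs from Theorem 3.1 in the arXiv version of Philippe et al.\ (2014) in three places. First, functional convergence in (iv) is asserted there only when $\beta>2$ and $\int v^4\pi(\dd v)<\infty$. Second, $\sigma_\Phi^2$ is printed there with an extra factor $2$, because the limit of $-V(y)/(\sigma_W^2y^2)$ at $0$ is taken to be $1$ instead of $1/2$. Third, their integral formula for the exponent in (iii) agrees with (\ref{Psi}), see (\ref{Psi2}) below, but $\pi^+_\beta$ and $\pi^-_\beta$ are interchanged in its closed form.
}\end{rem}

\noi{\it Proof.} We begin with one estimate for the kernel and one for the exponent $V$.

\medskip
\noi{\it The kernel.} We have $S_k=M(g_k)$, where
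\begin{equation}\label{gk}
g_k(s,x):=\sum_{t=1}^kx^{t-s}\1(s\le t)=\frac{x^{(1-s)_+}-x^{(k+1-s)_+}}{1-x}.
\end{equation}
The first expression gives $\sum_s|g_k(s,x)|\le k/(1-|x|)$ and $|g_k|\le k$. The second gives $|g_k|\le2/(1-x)$.

Fix $T\ge1$, times $\tau_1,\dots,\tau_d\in[0,T]$ and $\theta\in\R^d$. Put $G_n:=\sum_j\theta_jg_{[n\tau_j]}$ and $|\theta|:=\sum_j|\theta_j|$. Since $\sum_s|G_n|^p\le(\sum_s|G_n|)\sup_s|G_n|^{p-1}$, we obtain
\begin{equation}\label{key}
\sum_{s\in\Z}|G_n(s,x)|^p\ \le\ C|\theta|^p\,\frac n{1-|x|}\Big(n\wedge\frac1{1-x}\Big)^{p-1},\qquad 1\le p\le2,\quad|x|<1 .
\end{equation}
Here and below, $C$ does not depend on $n$, $\theta$ or the variables of integration.

\medskip
\noi{\it The exponent.} In case (i) put $\alpha:=2$. In case (iii) we may increase $\alpha$ so that $1<\alpha<1+\beta$, because $\int v^2\pi(\dd v)<\infty$. We claim that
\begin{align}
|V(y)|&\le C(|y|^\alpha\wedge y^2)&&\text{in cases (i)--(iii)},\label{Vbd}\\
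V(y)&=V_*(y)+o(|y|^\alpha),\quad|y|\to\infty,&&\text{in cases (i), (ii)}.\label{Vlim}
\end{align}
The inequality $|\e^{\ii r}-1-\ii r|\le2(|r|\wedge r^2)\le 2|r|^\alpha$ gives $|V(y)|\le Cy^2$ in all cases and $|V(y)|\le C|y|^\alpha$ in case (iii). By dominated convergence it also shows that the integral in (\ref{V}) is $o(y^2)$, which settles case (i).

In case (ii), $\Pi^\pm(r)\le Cr^{-\alpha}$ for all $r>0$: near $0$ by hypothesis, and elsewhere because $\Pi^\pm(r)\le\sigma_W^2r^{-2}$. For $y>0$, Fubini's theorem gives
$$
y^{-\alpha}V(y)=\ii\int_0^\infty(\e^{\ii r}-1)\,y^{-\alpha}\Pi^+(r/y)\,\dd r-\ii\int_0^\infty(\e^{-\ii r}-1)\,y^{-\alpha}\Pi^-(r/y)\,\dd r .
$$
Both integrands are bounded by the integrable function $C(r\wedge1)r^{-\alpha}$. So $y^{-\alpha}V(y)$ is bounded, and by (\ref{U}) it tends to $V_*(1)$ as $y\to\infty$. Complex conjugation covers $y<0$. This proves (\ref{Vbd}) and (\ref{Vlim}).

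\medskip
\noi{\it Proof of (i)--(iii): finite-dimensional distributions.} By (\ref{Mg}),
$$
\E\exp\Big\{\ii n^{-H}\sum_j\theta_jS_{[n\tau_j]}\Big\}=\e^{J_n},\qquad J_n:=\sum_s\E V\big(n^{-H}G_n(s,a)\big).
$$
Let $R_n$ be the contribution of $\{a\le1-\epsilon\}$ to $J_n$. Take $p=\alpha$ in (i), (ii) and $p=2$ in (iii), so that $pH>1$. Then (\ref{Vbd}), (\ref{key}) and (\ref{moment}) give
\begin{equation}\label{Rn}
|R_n|\le C|\theta|^pn^{1-pH}\to0 .
\end{equation}
In the rest of $J_n$ substitute
$$
s=\lceil nu\rceil,\qquad x=1-\frac wm,\qquad\text{where}\quad m:=\begin{cases}n&\text{in (i), (ii)},\\ n^H&\text{in (iii)}.\end{cases}
$$
With $h_n(u,w):=(1-x)G_n(s,x)$ and $V_n(y):=nm^{-1-\beta}V(mn^{-H}y)$, the result is
\begin{equation}\label{Jn}
J_n-R_n=\int_0^{\epsilon m}\bigg[\int_\R V_n\Big(\frac{h_n(u,w)}w\Big)\dd u\bigg]\psi\Big(1-\frac wm\Big)w^\beta\,\dd w .
\end{equation}

We first find the limit of the integrand. In (i) and (ii), $V_n(y)=n^{-\beta}V(n^{\beta/\alpha}y)$. In (iii), $V_n=V$, and we set $V_*:=V$. By (\ref{Vbd}) and (\ref{Vlim}), in all three cases
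$$
|V_n(y)|\le C|y|^\alpha,\qquad\text{and}\qquad V_n(y_n)\to V_*(y)\ \text{ whenever }y_n\to y .
$$
Let $\rho:=\lim n/m$, which is $1$ in (i), (ii) and $\infty$ in (iii). For fixed $w>0$ we have $x^n\to\e^{-\rho w}$. So (\ref{gk}) shows that, for $u\notin\{0,\tau_1,\dots,\tau_d\}$,
$$
h_n(u,w)\ \to\ h(u,w):=\sum_j\theta_j\big(f(\rho w,\tau_j-u)-f(\rho w,-u)\big).
$$

Next we dominate the two integrals in (\ref{Jn}). Since $0<x\le\e^{-w/n}$ and $1-s\ge-nu$, formula (\ref{gk}) gives $|h_n(u,w)|\le|\theta|(1\wedge\e^{wu})\1(u\le T)$. Together with $|V_n(y)|\le C|y|^\alpha$, this dominates the inner integrand for each fixed $w$. For the outer integral, (\ref{key}) in the new variables reads
$$
\int_\R|h_n(u,w)|^p\,\dd u\le C|\theta|^p\Big(\frac{nw}m\wedge1\Big)^{p-1}.
$$
Use this with $p=\alpha$, and in case (iii), where $|V_n(y)|\le Cy^2$, also with $p=2$. We get
\begin{equation}\label{dom}
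\int_\R\Big|V_n\Big(\frac{h_n(u,w)}w\Big)\Big|\dd u\ \le\ \begin{cases}C|\theta|^\alpha\,(w^{-1}\wedge w^{-\alpha})&\text{in (i), (ii)},\\[2pt] C(|\theta|^\alpha+|\theta|^2)\,(w^{-\alpha}\wedge w^{-2})&\text{in (iii)}.\end{cases}
\end{equation}
The function $(w^{-p}\wedge w^{-q})w^\beta$ is integrable on $(0,\infty)$ when $p<1+\beta<q$. For the first line this requires $1<1+\beta<\alpha$, and for the second $\alpha<1+\beta<2$. These are exactly our hypotheses. Dominated convergence, first in $u$ and then in $w$, yields
\begin{equation}\label{J}
J_n\ \to\ J:=\psi(1)\int_0^\infty\!\!\int_\R V_*\Big(\frac{h(u,w)}w\Big)\dd u\;w^\beta\,\dd w ,
\end{equation}
and the double integral converges absolutely by (\ref{dom}) and Fatou's lemma.

It remains to identify $J$. In (i) and (ii), $V_*(h/w)=w^{-\alpha}V_*(h)$, so $J=\log\E\exp\{\ii\sum_j\theta_j\Lambda_{\alpha,\beta}(\tau_j)\}$ by (\ref{Lambda}). In (i) this process is centered Gaussian. Since $f(w,\tau-u)-f(w,-u)=w\int_0^\tau\e^{-w(t-u)}\1(t>u)\,\dd t$, its covariance is
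$$
\sigma^2\psi(1)\int_0^\tau\!\!\int_0^{\tau'}\!\!\int_0^\infty\frac{\e^{-w|t-t'|}}{2w}\,w^\beta\,\dd w\,\dd t'\,\dd t=\frac{\sigma^2\psi(1)\Gamma(\beta-2)}2\big(\tau^{2H}+(\tau')^{2H}-|\tau-\tau'|^{2H}\big),
$$
which is that of $B_H$. In (iii), $h(u,w)=\sum_j\theta_j\1(0<u<\tau_j)$ for a.e.\ $u$, whatever the value of $w$. Putting $r=1/w$ and using Fubini's theorem and (\ref{U}), we find
\begin{equation}\label{Psi2}
\psi(1)\int_0^\infty V\Big(\frac yw\Big)w^\beta\dd w=\psi(1)\int_0^\infty\frac{V(yr)}{r^{2+\beta}}\,\dd r=\frac{\psi(1)}{1+\beta}\int_\R U_{1+\beta}(yv)\,\pi(\dd v)=\Psi(y).
\end{equation}
The interchange is justified by $\int|v|^{1+\beta}\pi(\dd v)<\infty$. Hence $J=\int_\R\Psi\big(\sum_j\theta_j\1(0<u<\tau_j)\big)\dd u$, which equals $\log\E\exp\{\ii\sum_j\theta_jL_{1+\beta}(\tau_j)\}$.

\medskip
\noi{\it Proof of (i) and (ii): tightness.} Take $d=1$ and $\tau_1=T=1$. The bounds (\ref{Rn}) and (\ref{dom}) already show that $|J_n|\le C|\theta|^\alpha$ for all $n\ge1$ and $\theta\in\R$. As ${\rm Re}\,J_n\le0$, it follows that $|1-\e^{J_n}|\le C(|\theta|^\alpha\wedge1)$. Since $\alpha H>1$, we can choose $p$ with $1<1/H<p<\alpha$. The scaling identity $|z|^p=c_p\int_0^\infty(1-\cos\theta z)\theta^{-1-p}\dd\theta$ then gives
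$$
\E|n^{-H}S_n|^p\le C\int_0^\infty(\theta^\alpha\wedge1)\,\theta^{-1-p}\,\dd\theta\le C .
$$
By stationarity, $\|S_l-S_k\|_{L^p}\le C|l-k|^H$ for integers $k,l\ge0$. Extend $S$ to real arguments by linear interpolation. The bound persists within each interval $[k,k+1]$ because $H\le1$, and then for all real arguments by the triangle inequality. Thus $Q_n(\tau):=n^{-H}S_{n\tau}$ satisfies
$$
Q_n(0)=0,\qquad\E|Q_n(\tau)-Q_n(\tau')|^p\le C|\tau-\tau'|^{pH},\qquad pH>1 .
$$
By Kolmogorov's criterion (Billingsley, 1968, Thm.~12.3), these conditions imply that $\{Q_n\}$ is tight in $C[0,1]$. In particular, the uniform distance between $Q_n(\tau)$ and $n^{-H}S_{[n\tau]}=Q_n([n\tau]/n)$ tends to $0$ in probability. Together with (\ref{J}), this proves (i) and (ii).

\medskip
\noi{\it Proof of (iv).} For $0<\delta<\epsilon$ write $S_k=S'_k+S''_k$, the contributions of $x\le1-\delta$ and of $x>1-\delta$. By (\ref{gk}), $S'_k=\sum_{s=1}^k\xi_s+Y_0-Y_k$, where
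$$
\xi_s:=\int_{(-1,1-\delta]}\frac{M_s(\dd x)}{1-x},\qquad Y_k:=\sum_{s\le k}\int_{(-1,1-\delta]}\frac{x^{k+1-s}}{1-x}\,M_s(\dd x).
$$
The $\xi_s$ are i.i.d.\ and centered, with variance $\sigma_\delta^2:=\sigma_W^2\E[(1-a)^{-2};\,a\le1-\delta]$. The $Y_k$ are identically distributed, with $\E Y_0^2\le\sigma_W^2\delta^{-2}\E(1-a^2)^{-1}<\infty$. Hence $\Prob(\max_{0\le k\le n}Y_k^2>\eta n)\le(n+1)\Prob(Y_0^2>\eta n)\to0$ for each $\eta>0$, and Donsker's theorem gives
$$
n^{-1/2}S'_{[n\tau]}\ \to_{D[0,1]}\ \sigma_\delta B(\tau).
$$
As $\delta\to0$ we have $\sigma_\delta\to\sigma_\Phi$, which is finite because $\beta>1$.

Now arrange $S''_k$ by lags: $S''_k=\sum_{j\ge0}\sum_{t=1}^k\int_{(1-\delta,1)}x^jM_{t-j}(\dd x)$. For each $j$, the inner sum is a centered random walk in $k$. By the triangle inequality and Doob's inequality,
\begin{equation}\label{doob}
\sup_n\,n^{-1/2}\Big\|\max_{k\le n}|S''_k|\Big\|_{L^2}\ \le\ 2\sigma_W\sum_{j\ge0}\big(\E[a^{2j};\,a>1-\delta]\big)^{1/2}.
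\end{equation}
Each term on the right tends to $0$ with $\delta$. For $j\ge1$ it is at most $C(\int_0^\infty\e^{-2jz}z^\beta\dd z)^{1/2}\le Cj^{-(1+\beta)/2}$, uniformly in $\delta$, and this is summable because $\beta>1$. So (\ref{doob}) tends to $0$ with $\delta$.

Thus the uniform distance between $n^{-1/2}S_{[n\tau]}$ and $n^{-1/2}S'_{[n\tau]}$ tends to $0$ in probability as $\delta\to0$, uniformly in $n$. Under this condition the weak limits in $n$ and $\delta$ may be interchanged (Billingsley, 1968, Thm.~4.2), which gives (iv). \hfill$\Box$

\section*{References}
\small
\begin{description}
\itemsep-.04cm

\item{\sc Billingsley, P.} (1968). {\em Convergence of Probability Measures.} Wiley, New York.

\item{\sc Feller, W.} (1971). {\em An Introduction to Probability Theory and Its Applications}, vol.~2, 2nd ed. Wiley, New York.

\item{\sc Gordin, M.I.} (1969). The central limit theorem for stationary processes. {\em Soviet Math. Dokl.} {\bf 10}, 1174--1176.

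\item{\sc Grahovac, D., Leonenko, N.N. and Taqqu, M.S.} (2019). Limit theorems, scaling of moments and intermittency for integrated finite variance supOU processes. {\em Stoch. Proc. Appl.} {\bf 129}, 5113--5150.

\item{\sc Grahovac, D. and Miki\'c, M.} (2026). Limit theorems for integrated mixed moving average processes. Preprint, arXiv:2612.07117.

\item{\sc Granger, C.W.J.} (1980). Long memory relationships and the aggregation of dynamic models. {\em J. Econometrics} {\bf 14}, 227--238.

\item{\sc Hannan, E.J.} (1979). The central limit theorem for time series regression. {\em Stoch. Proc. Appl.} {\bf 9}, 281--289.

\item{\sc Philippe, A., Puplinskait\.e, D. and Surgailis, D.} (2014). Contemporaneous aggregation of triangular array of random-coefficient AR(1) processes. {\em J. Time Ser. Anal.} {\bf 35}, 16--39. Cited from arXiv:1302.4815.

\item{\sc Phillips, P.C.B. and Solo, V.} (1992). Asymptotics for linear processes. {\em Ann. Statist.} {\bf 20}, 971--1001.

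\item{\sc Pilipauskait\.e, V., Skorniakov, V. and Surgailis, D.} (2020). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. {\em Adv. Appl. Probab.} {\bf 52}, 237--265. Cited from arXiv:1901.05380.

\item{\sc Puplinskait\.e, D. and Surgailis, D.} (2010). Aggregation of a random-coefficient AR(1) process with infinite variance and idiosyncratic innovations. {\em Adv. Appl. Probab.} {\bf 42}, 509--527.

\item{\sc Rajput, B.S. and Rosi\'nski, J.} (1989). Spectral representations of infinitely divisible processes. {\em Probab. Th. Rel. Fields} {\bf 82}, 451--487.

\item{\sc Robinson, P.M.} (1978). Statistical inference for a random coefficient autoregressive model. {\em Scand. J. Statist.} {\bf 5}, 163--168.

\item{\sc Sato, K.-I.} (1999). {\em L\'evy Processes and Infinitely Divisible Distributions.} Cambridge Univ. Press, Cambridge.

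\item{\sc Talarczyk, A. and Treszczotko, \L.} (2020). Limit theorems for integrated trawl processes with symmetric L\'evy bases. {\em Electron. J. Probab.} {\bf 25}. arXiv:1907.00446.

\end{description}

\end{document}
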